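\documentclass[preprint,authoryear,10pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\newproof{pf}{Proof}
\newcommand{\Ric}{\operatorname{Ric}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}

\begin{document}
\begin{frontmatter}
\title{How much of the Algebraic Riccati Inequality is seen by the Riccati equation?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare the maximum of a linear objective over the Hermitian solutions of an algebraic Riccati inequality (ARI) with its maximum over the solutions of the corresponding equation (ARE). The system is controllable of order $n$ and the ARE is solvable. We show that the best solution of the ARE always gains at least the fraction $1/(4(n+1)^2)$ of the range of the objective. One fixed chain of solutions suffices for this, and for chains the order cannot be improved. If the Hamiltonian eigenvalues are real, or have damping ratios bounded away from zero, the fraction is at least of order $1/(n\log n)$, for any number of inputs. For a single input, we prove that the analytic center of the ARI (taken after removing purely imaginary modes) is a convex combination of solutions of the ARE. This gives the fraction $1/(n+1)$ for every spectrum, which is asymptotically sharp. With two inputs the center can lie outside the convex hull.
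\end{abstract}
\end{frontmatter}

\section{Introduction}
The algebraic Riccati inequality (ARI) describes the quadratic storage functions of a dissipative system (\cite{willems}) and the state covariances in stochastic realization (\cite{faurre}). Its solution set has been studied in \cite{scherer}, \cite{ferrante}, \cite{dp19} and \cite{mx}, among others. We consider the Hermitian solutions $K$ of
\begin{equation}\label{ari}
-A^*K-KA-Q+KBB^*K\le 0,
\end{equation}
where $A\in\C^{n\times n}$, $B\in\C^{n\times m}$ and $Q=Q^*$. Real symmetric solutions are covered by Remark \ref{real}. Let $\cS$ be the solution set of (\ref{ari}), and let $\cE\subset\cS$ be the solution set of the corresponding algebraic Riccati equation (ARE).

\cite{dp19} show, for real data with a solvable ARE, that the solution set is bounded exactly when $(A,B)$ is controllable. They enclose it between two solutions of the ARE, which are Schur complements of a solution of maximal rank. The remaining Schur complements play no part in these bounds. However, in their Example 1, the matrix chosen to illustrate the inequality happens to be a convex combination of three Schur complements: $\hat{\mathcal L}=\frac12\mathcal L_r^*+\frac3{10}\mathcal L_1+\frac15\mathcal L_\ell^*$. This suggests asking how much of $\cS$ is accounted for by all of $\cE$.

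In general $\cS\ne\conv\cE$, because $\cS$ has further extreme points (see \cite{badawi}, and \cite{chua} for the related Gram spectrahedra). We therefore ask a quantitative question. Let $\kappa$ be the least constant $\ge1$ such that
\begin{equation}\label{kappa}
\max_{\cS}\ell\le\kappa\max_{\cE}\ell\quad\mbox{for every affine function $\ell$ that is nonnegative on $\cS$.}
\end{equation}
Equivalently, $\max_\cE\ell-\min_\cS\ell\ge\kappa^{-1}(\max_\cS\ell-\min_\cS\ell)$ for every real linear objective $\ell$. This is the relative accuracy used for semidefinite relaxations by \cite{nesterov}. It is not evident that $\kappa$ is finite. For example, $\cS$ can have dimension $n^2$ while $\cE$ has only $n+1$ points. We know of no earlier bound on $\kappa$.

\begin{assum}\label{ass}
The pair $(A,B)$ is controllable and $\cE$ is not empty.
\end{assum}

Under this assumption, there is a unique $K_0\in\cE$ such that $A_0=A-BB^*K_0$ has its spectrum in the closed right half plane (\cite{willems}, \cite{lr}). With $K=K_0+X$, inequality (\ref{ari}) becomes
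\[
\Ric(X):=-A_0^*X-XA_0+XBB^*X\le0,
\]
and we regard $\cS$ and $\cE$ as sets of matrices $X$. Let $\theta$ be the maximum of $|\lambda|/\re\lambda$ over the eigenvalues of $A_0$ in the open right half plane. These are the Hamiltonian eigenvalues in that half plane, and $\theta=1$ when they are real. Under Assumption \ref{ass} we prove, with an absolute constant $C$, that
\[
\kappa\le4(n+1)^2,\qquad \kappa\le C\theta n\log(2n),\qquad\mbox{and}\qquad \kappa\le n+1\ \mbox{ if } m=1.
\]
There are systems with $m=1$, $\theta=1$ and $\kappa\ge(1-o(1))n$.

The third bound comes from an exact statement about the analytic center, which is the maximizer of $\det(-\Ric(X))$ on $\cS$. Equations and algorithms for the center are given in \cite{genin} and \cite{bankmann}, where the solutions of the ARE appear as boundary points of $\cS$. We show that for one input the center is a weighted average of these boundary points.

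The proof of this statement uses the Gaudin model. The correspondence between its eigenvectors and spaces of polynomials with a prescribed Wronskian is known (\cite{mtv}, \cite{altz}, \cite{kp}). Lemma \ref{gaudin} is an instance of it, for which we give a direct proof. The existence of a pencil of real-rooted polynomials with a given positive Wronskian is also known, from the theory of Blaschke products with prescribed critical points (see \cite{sw}). What we need in addition is that the Bezoutian of this pencil is a positive combination of spectral factors. To obtain this, we view a spin state as a matrix, as in \cite{lieb}, and apply the Perron--Frobenius theorem of \cite{ehk}.

{\bf Paper Organization}: Section \ref{prelim} normalizes the problem. Section \ref{multi} proves the two bounds that hold for any number of inputs, and Section \ref{single} treats the analytic center. Section \ref{sharp} contains the lower bounds.

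\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, and $\|F\|_\infty$ for the supremum of the operator norm of $F(s)$ on the imaginary axis. The relation $a\lesssim b$ means that $a\le Cb$ with an absolute constant $C$. For a polynomial $q$, the polynomial $\bar q$ has the conjugate coefficients. A chain is a totally ordered set of Hermitian matrices. Assumption \ref{ass} is in force throughout.

\section{Preliminaries}\label{prelim}
The first two lemmas are known (\cite{willems}, \cite{scherer}, \cite{dp19}). We include their short proofs.

\begin{lemma}\label{imag}
Every $X\in\cS$ vanishes on the spectral subspace $\mathcal N$ of $A_0$ that belongs to the imaginary axis.
\end{lemma}
\begin{pf}
Suppose $A_0x=i\omega x+y$ with $\omega$ real and $Xy=0$. Then $0\ge x^*\Ric(X)x=|B^*Xx|^2$. Hence $B^*Xx=0$ and $\Ric(X)x=0$, which gives $A_0^*Xx=-i\omega Xx$. Controllability forces $Xx=0$. The lemma follows by induction along Jordan chains.\qed
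\end{pf}

Thus $X=L\mathcal LL^*$, where the columns of $L$ are an orthonormal basis of $\mathcal N^\perp$. The ARI and the ARE for $X$ are equivalent to those for $\mathcal L$ with the controllable pair $(L^*A_0L,L^*B)$. This reduction preserves $\kappa$ and does not increase $n$. If $\mathcal N$ is the whole space, then $\cS=\cE$ is a point, and we exclude this case. The analytic center always refers to the reduced inequality.

From now on, $(A,B)$ denotes the reduced pair and $n$ its order. The spectrum of $A$ lies in the open right half plane, so $AY+YA^*=BB^*$ has a solution $Y>0$. Replacing $(A,B,X)$ by $(Y^{-1/2}AY^{1/2},Y^{-1/2}B,Y^{1/2}XY^{1/2})$, we may assume that
\begin{equation}\label{norm}
A+A^*=BB^*,\qquad -\Ric(X)=(I-X)A^*X+XA(I-X).
\end{equation}

\begin{lemma}\label{proj}
Every $X\in\cS$ satisfies $0\le X\le I$. The set $\cE$ consists of the orthogonal projections $P_V$ onto the $A^*$-invariant subspaces $V$.
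\end{lemma}
\begin{pf}
Put $X'=I-X$. By (\ref{norm}), $-\Ric(X)=AX'+X'A^*-X'BB^*X'$. So $X\in\cS$ implies $A^*X+XA\ge0$ and $AX'+X'A^*\ge0$. Therefore $X\ge0$ and $X'\ge0$.

By (\ref{norm}), each $P_V$ solves the ARE. Conversely, if $\Ric(X)=0$, then $\ker X$ is $A$-invariant. In an orthonormal basis adapted to the range and kernel of $X$, we have $X=\diag(X_1,0)$, and $X_1^{-1}$ solves $A_{11}Y+YA_{11}^*=A_{11}+A_{11}^*$. Hence $X_1=I$.\qed
\end{pf}

In the coordinates of \cite{dp15}, these projections are the Schur complements of the solution of maximal rank. Now define the affine function
\[
G(X)=\begin{bmatrix}A^*X+XA&XB\\B^*X&I\end{bmatrix}.
\]
Then $X\in\cS$ if and only if $G(X)\ge0$, and $\det G(X)=\det(-\Ric(X))$. For $v=(x,u)\in\C^n\times\C^m$,
\begin{equation}\label{form}
v^*G(X)v=|u|^2+2\re x^*X(Ax+Bu),\qquad v^*G(P_V)v=|u+B^*P_Vx|^2.
\end{equation}

\begin{lemma}\label{dom}
Let $\bar X\in\conv\cE$ and $c>1$. If $G(X)\le c\,G(\bar X)$ for all $X\in\cS$, then $\kappa\le c$.
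\end{lemma}
\begin{pf}
For $X\in\cS$, the matrix $X'=(c\bar X-X)/(c-1)$ satisfies $G(X')\ge0$. If $\ell$ is as in (\ref{kappa}), then $\ell(X')\ge0$. Hence $\ell(X)\le c\,\ell(\bar X)\le c\max_\cE\ell$.\qed
\end{pf}

A unitary change of basis makes $A$ lower triangular, with its eigenvalues $\lambda_1,\dots,\lambda_n$ in any prescribed order. Let $b_j^*$ be the $j$-th row of $B$. By (\ref{norm}),
\begin{equation}\label{tri}
|b_j|^2=2\re\lambda_j,\qquad A_{jl}=b_j^*b_l\quad(j>l).
\end{equation}
The span $V_j$ of the first $j$ basis vectors is $A^*$-invariant, so the projections $P_j=P_{V_j}$ form a chain in $\cE$. For $v=(x,u)$, put
\begin{equation}\label{uj}
u_0=u,\qquad u_j=u_{j-1}+b_jx_j.\qquad\mbox{Then}\quad v^*G(P_j)v=|u_j|^2.
\end{equation}
The vectors $u_0,\dots,u_n$ determine $v$. In particular, $G(\bar P)>0$ for $\bar P=\frac1{n+1}\sum_{j=0}^nP_j$.

By controllability, a function $F(s)=F_0+F_1(sI-A)^{-1}B$ determines the matrices $F_0$ and $F_1$. We write $F[v]=F_0u+F_1x$, and put
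\[
\Theta_V(s)=I+B^*P_V(sI-A)^{-1}B,\qquad\Theta_j=\Theta_{V_j}.
\]
Thus $v^*G(P_V)v=|\Theta_V[v]|^2$ and $\Theta_j[v]=u_j$. From (\ref{tri}) we get the classical cascade factorization
\begin{equation}\label{casc}
\Theta_j(s)=\Big(I+\frac{b_jb_j^*}{s-\lambda_j}\Big)\Theta_{j-1}(s),
\end{equation}
in which every factor is unitary on the imaginary axis.

\begin{remark}\label{two}
If $n>m$, the minimal and the maximal solution alone give no finite constant in (\ref{kappa}). Indeed, there is then a $v\ne0$ with $u_0=u_n=0$. The function $\ell(X)=v^*G(X)v$ vanishes at $0$ and $I$, but not at every $P_j$.
\end{remark}

\begin{remark}\label{real}
Suppose that the original data are real. The real symmetric solutions of the ARI are the real parts of the Hermitian ones. Hence our upper bounds hold for the real solution set, with $\cE$ replaced by its set of real parts. If the $\lambda_j$ are real, all the subspaces used below can be chosen real, and the bounds hold with the real solutions of the ARE themselves. Some such condition is needed. For $n=2$, $m=1$ and nonreal eigenvalues, the only real solutions of the ARE are $0$ and $I$, and Remark \ref{two} applies.
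\end{remark}

\section{Systems with any number of inputs}\label{multi}
\subsection{A chain of Schur complements}
\begin{theorem}\label{chain}
Order the eigenvalues so that $\re\lambda_1\ge\dots\ge\re\lambda_n$. Then $G(X)\le4(n+1)^2G(\bar P)$ for all $X\in\cS$. Consequently $\kappa\le4(n+1)^2$, and (\ref{kappa}) holds with this constant even if $\cE$ is replaced by $\{P_0,\dots,P_n\}$.
\end{theorem}
\begin{pf}
Let $\Delta=\diag(|b_1|^2,\dots,|b_n|^2)$ and $M=A\Delta^{-1}+\Delta^{-1}A^*$. By (\ref{tri}) and the ordering,
\[
M_{jl}=b_j^*b_l\,\min(|b_j|^{-2},|b_l|^{-2})\quad\mbox{for all }j,l.
\]
This is a Schur product of two positive semidefinite matrices. So $M\ge0$, and $\tr M=n$. For $X\in\cS$, Lemma \ref{proj} gives
\[
\tr\big(\Delta^{-1}(A^*X+XA)\big)=\tr(XM)\le n.
\]
As $A^*X+XA\ge0$, it follows that $A^*X+XA\le n\Delta$. The triangle inequality for the seminorm defined by $G(X)$ now yields
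\begin{align*}
v^*G(X)v&\le\big(|u|+\sqrt{n\,x^*\Delta x}\big)^2\le(n+1)\Big(|u_0|^2+\sum_{j=1}^n|u_j-u_{j-1}|^2\Big)\\
&\le4(n+1)\sum_{j=0}^n|u_j|^2=4(n+1)^2\,v^*G(\bar P)v.
\end{align*}
The remaining claims follow from Lemma \ref{dom} and its proof.\qed
\end{pf}

\subsection{Independent choices at different scales}
Theorem \ref{chainlow} below shows that a single chain cannot in general do better than order $n^2$. We now choose solutions of the ARE independently at different scales of the spectrum. The next lemma says that distant scales almost decouple.

\begin{lemma}\label{gap}
Let $Z,V,W$ be $A^*$-invariant subspaces and let $\Lambda\ge4$. Suppose that every eigenvalue of $A^*$ on $V$ has at least $\Lambda$ times the modulus of every eigenvalue on $W$. Put $U=\Theta_{Z+V}(0)\Theta_Z(0)^{-1}$. Then $U$ is unitary and
\[
\|\Theta_{Z+V+W}-\Theta_{Z+V}-U(\Theta_{Z+W}-\Theta_Z)\|_\infty\le24n\Lambda^{-1/2}.
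\]
\end{lemma}
\begin{pf}
We may assume $V,W\ne0$. Choose $r>0$ such that the moduli on $W$ are at most $r\Lambda^{-1/2}$ and those on $V$ are at least $r\Lambda^{1/2}$. Define $H,L,H',L'$ by
\[
\Theta_{Z+V}=H\Theta_Z,\qquad\Theta_{Z+W}=L\Theta_Z,\qquad\Theta_{Z+V+W}=L'H\Theta_Z=H'L\Theta_Z.
\]
Two nested invariant subspaces belong to a complete invariant flag. So by (\ref{casc}), each of these four functions is a product of at most $n$ factors $I+bb^*/(s-\lambda)$ with $|b|^2=2\re\lambda$. Here $|\lambda|\le r\Lambda^{-1/2}$ for $L,L'$, and $|\lambda|\ge r\Lambda^{1/2}$ for $H,H'$.

Put $\epsilon=4n\Lambda^{-1/2}$ and $s=i\omega$. Estimating factor by factor, we see that $L$ and $L'$ are within $\epsilon$ of $I$ for $|\omega|\ge r$. Likewise, $H$ and $H'$ are within $\epsilon$ of their values at $0$ for $|\omega|\le r$. We must bound
\[
D=(L'-I)H-H(0)(L-I)=(H'-H(0))L-(H-H(0)).
\]
For $|\omega|\ge r$, the first expression gives $\|D\|\le2\epsilon$. For $|\omega|\le r$, the second shows that $D$ is within $2\epsilon$ of $(H'(0)-H(0))L$. Taking $\omega=r$ gives $\|H'(0)-H(0)\|\le4\epsilon$. Hence $\|D\|_\infty\le6\epsilon$.\qed
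\end{pf}

\begin{theorem}\label{damped}
Let $\theta=\max_j|\lambda_j|/\re\lambda_j$. For any number of inputs, $\kappa\lesssim\theta\,n\log(2n)$. In particular, $\kappa\lesssim n\log(2n)$ if the $\lambda_j$ are real.
\end{theorem}
\begin{pf}
By Theorem \ref{chain}, we may assume $\theta\le n$. Let $\|v\|_*$ be the maximum of $|g[v]|$ over the row functions $g(s)=d+c(sI-A)^{-1}B$ with $\|g\|_\infty\le1$. Then $|F[v]|\le\|F\|_\infty\|v\|_*$ for matrix functions $F$ of the same form.

For $X\in\cS$, write $G(X)=[F_1\ F_0]^*[F_1\ F_0]$. By (\ref{form}), the corresponding $F$ is isometric on the imaginary axis, so $v^*G(X)v\le\|v\|_*^2$. By Lemma \ref{dom}, it suffices to find a random invariant subspace $S$ such that
\begin{equation}\label{goal}
\|v\|_*^2\lesssim\theta n\log(2n)\,\E|\Theta_S[v]|^2\quad\mbox{for all }v.
\end{equation}

\emph{Step 1: the random subspace.} Order the eigenvalues so that $|\lambda_1|\ge\dots\ge|\lambda_n|$, and fix an integer $R\ge2$. An \emph{octave} is a nonempty set $\{j:2^{q-1}<|\lambda_j|\le2^q\}$, and a \emph{window} is a nonempty set $\{j:2^{R(q-1)}<|\lambda_j|\le2^{Rq}\}$, where $q\in\mathbb Z$. Let $\mathcal K$ be the set of last indices of the octaves. We write the octave ending at $k$ as $\{k^-+1,\dots,k\}$.

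Write the windows as $\{k_{J-1}+1,\dots,k_J\}$, $J=1,\dots,N$, with $k_0=0$. Let $W_J$ be the corresponding spectral subspace of $A^*$. For $j$ in window $J$, we have $V_j=W_1+\dots+W_{J-1}+(V_j\cap W_J)$. Windows whose numbers differ by at least two satisfy the hypothesis of Lemma \ref{gap} with $\Lambda=2^R$. Put $\delta=24n2^{-R/2}$.

Choose subspaces $S_J\subset W_J$ independently, using each of the following rules with probability $1/4$:
\begin{itemize}
\item $S_J=0$;
\item $S_J=W_J$;
\item $S_J=V_k\cap W_J$, where $k$ ends a uniformly chosen octave of window $J$;
\item $S_J=V_j\cap W_J$, where $j$ is uniform in a uniformly chosen octave of window $J$.
\end{itemize}
Put $S_J=W_J=0$ for $J\le0$ and $J>N$. Let $S=\sum_JS_J$, with partial sums $S_{<J}$ and $S_{>J}$.

\emph{Step 2: what the second moment controls.} Fix $v=(x,u)$ and put
\[
h=\Theta_S[v],\qquad\eta^2=\E|h|^2+n\delta^2\|v\|_*^2,\qquad y_J=\E\,\Theta_{S_{>J}}[v]-u.
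\]
Then $|u+y_0|\le\eta$, $y_N=0$ and $|y_J|\le2\|v\|_*$. Let $h_J$ be the conditional expectation of $h$ given $S_1,\dots,S_J$. On the event $S_J=0$, Lemma \ref{gap} with $Z=0$ gives
\[
h=\Theta_{S_{<J}}[v]+U(\Theta_{S_{>J}}[v]-u)+O(\delta\|v\|_*),
\]
where the unitary $U$ depends only on $S_{<J}$. Let $p\in\{1,3\}$ and $T=\sum_{J<J'<J+p}S_{J'}$. If also $S_{J+p}=0$, we apply the lemma again to $S_{>J}=T+S_{>J+p}$. Taking conditional expectations, we obtain
\[
|h_{J+p}-h_J|=\big|\Theta_T[v]-u+\Theta_T(0)y_{J+p}-y_J\big|+O(\delta\|v\|_*).
\]
The event $S_J=S_{J+p}=0$ has probability at least $1/16$ and is independent of $T$. Moreover, $\sum_J\E|h_{J+p}-h_J|^2\le p\,\E|h|^2$, since martingale increments are orthogonal. The case $p=1$ therefore gives
\begin{equation}\label{ybound}
\sum_{J=1}^N|y_J-y_{J-1}|^2\lesssim\eta^2.
\end{equation}

Let $v^J=v+(-A^{-1}By_J,y_J)$. Then $F[v^J]=F[v]+F(0)y_J$ and $\|v^J\|_*\le3\|v\|_*$. The case $p=3$, with $J-2$ in place of $J$, together with (\ref{ybound}) gives
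\[
\sum_{J=1}^N\E\big|(\Theta_{S_{J-1}+S_J}-I)[v^J]\big|^2\lesssim\eta^2.
\]
Restrict the $J$-th term to the event $S_{J-1}=W_{J-1}$, and subtract the value of the vector at $S_J=0$. Both events have probability at least $1/4$, so
\[
\sum_{J=1}^N\E\big|(\Theta_{W_{J-1}+S_J}-\Theta_{W_{J-1}})[v^J]\big|^2\lesssim\eta^2.
\]
By Lemma \ref{gap} with $Z=W_{J-1}$, $V=W_1+\dots+W_{J-2}$ and $W=S_J$, this remains true when $W_{J-1}$ is replaced by $V_{k_{J-1}}$.

For the octave ending at $k$ in window $J$, put
\[
\hat u_j=(\Theta_j-\Theta_{k^-})[v^J]\quad(k^-\le j\le k),\qquad
\epsilon_k^2=|\hat u_k|^2+\frac1{k-k^-}\sum_{k^-<j\le k}|\hat u_j|^2.
\]
A window has at most $R$ octaves, and $k^-$ either equals $k_{J-1}$ or ends another octave of the same window. Hence the last two rules of Step 1 yield
\begin{equation}\label{ebound}
\sum_{k\in\mathcal K}\epsilon_k^2\lesssim R\eta^2.
\end{equation}

\emph{Step 3: summation by parts.} Let $g=d+c(sI-A)^{-1}B$ satisfy $\|g\|_\infty\le1$. For $k\in\mathcal K$, put
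\[
\mu_k=\sum_{j=1}^n\min\big(|\lambda_j/\lambda_k|,|\lambda_k/\lambda_j|\big).
\]
Then $\mu_k\ge1$ and $k-k^-\le2\mu_k$. Summing geometric series gives $\sum_{k\in\mathcal K}\mu_k\le5n$.

Fix $k\in\mathcal K$, and put $\zeta=|\lambda_k|$, $\gamma=c(\zeta I+A)^{-1}$ and $e_j=\sum_{l>j}\gamma_lb_l^*$. We have
\[
\gamma(sI-A)^{-1}B=\frac{g(s)-g(-\zeta)}{s+\zeta}.
\]
By (\ref{norm}), the rows of $(i\omega I-A)^{-1}B$ are orthonormal in $L^2(d\omega/2\pi)$. By the maximum principle in the left half plane, $g(-\zeta)=d-e_0$ has norm at most one. Therefore $|\gamma|^2\le2/\zeta$, and so $|e_k|\le2\sqrt{\mu_k}$.

By (\ref{tri}), $c_j=\gamma_j(\zeta+\lambda_j)+e_jb_j$. Hence, whenever $u'_j-u'_{j-1}=b_jx'_j$,
\begin{equation}\label{parts}
c_jx'_j=\gamma_j\big((\zeta+\lambda_j)x'_j+b_j^*u'_{j-1}\big)+e_ju'_j-e_{j-1}u'_{j-1}.
\end{equation}
We use this identity twice.

First, sum it over the octave ending at $k$, taking for $x'$ the state component $x^J$ of $v^J$, and $u'_j=\hat u_j$. In this octave, $|b_j|\le2\sqrt\zeta$ and $|\zeta+\lambda_j|/|b_j|\le2\sqrt{\theta\zeta}$. Since $\hat u_{k^-}=0$, we get
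\begin{equation}\label{oct}
\Big|\sum_{k^-<j\le k}c_jx_j^J\Big|\lesssim\sqrt\theta\Big(\sum_{k^-<j\le k}|\hat u_j|^2\Big)^{1/2}+\sqrt{\mu_k}\,|\hat u_k|\lesssim\sqrt{\theta\mu_k}\,\epsilon_k.
\end{equation}

Second, let $t_k=d-cP_kA^{-1}B$. For $y\in\C^m$, take $x'=-A^{-1}By$ and $u'_j=\Theta_j(0)y$. Then $\lambda_jx'_j+b_j^*u'_{j-1}=0$ and $|u'_j|=|y|$, so $|x'_j|^2\le2|y|^2/|\lambda_j|$. Summing (\ref{parts}) over $j\le k$ gives
\begin{equation}\label{tk}
t_ky=(d-e_0)y+e_ku'_k+\zeta\sum_{j\le k}\gamma_jx'_j,\qquad\mbox{hence}\quad|t_k|\le5\sqrt{\mu_k}.
\end{equation}

\emph{Step 4: conclusion.} We have $x=x^J+A^{-1}By_J$, $y_N=0$ and $t_0=d$, with $|d|\le1$. Therefore
\[
g[v]=d(u+y_0)+\sum_{J=1}^Nt_{k_{J-1}}(y_J-y_{J-1})+\sum_{J=1}^N\ \sum_{k_{J-1}<j\le k_J}c_jx_j^J.
\]
By (\ref{ybound}), (\ref{ebound}), (\ref{oct}), (\ref{tk}) and the Cauchy--Schwarz inequality, $|g[v]|^2\lesssim\theta nR\eta^2$. Maximizing over $g$ and using $\theta\le n$, we find
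\[
\|v\|_*^2\lesssim\theta nR\,\E|h|^2+n^5R2^{-R}\|v\|_*^2.
\]
Take $R=\lceil C'\log(2n)\rceil$ with a sufficiently large absolute constant $C'$. The last term is then absorbed by the left side, and (\ref{goal}) follows.\qed
\end{pf}

\section{Single input systems and the analytic center}\label{single}
\subsection{Spectral factors}\label{kernels}
Let $m=1$. Put $z_j=-i\lambda_j$ and $z_{n+j}=\bar z_j$ for $1\le j\le n$. Let $p(\omega)=\prod_{j\le n}(\omega-z_j)$ and $f=p\bar p$. By controllability, the entries of $\xi(\omega)=p(\omega)(i\omega I-A)^{-1}B$ form a basis of the polynomials of degree less than $n$. With $v(\omega)=(\xi(\omega),p(\omega))$, define
\[
\Gamma_X(\omega,\nu)=v(\bar\nu)^*G(X)v(\omega)=p(\omega)\bar p(\nu)+i(\omega-\nu)\,\xi(\bar\nu)^*X\xi(\omega).
\]
By a \emph{kernel} we mean a polynomial of degree at most $n$ in each of $\omega$ and $\nu$ whose coefficient matrix is Hermitian. We identify it with that matrix.

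The first expression shows that $\Gamma_X$ is congruent to $G(X)$ through a fixed invertible matrix. The second shows that $X\mapsto\Gamma_X$ is an affine bijection onto the kernels with $\Gamma(\omega,\omega)=f(\omega)$. Thus $\cS$ corresponds to the positive semidefinite kernels with diagonal $f$, and $\cE$ to those of rank one. The latter are the kernels $q_\sigma(\omega)\bar q_\sigma(\nu)$, where
\[
q_\sigma(\omega)=\prod_{\sigma_j=1}(\omega-z_j)\prod_{\sigma_j=2}(\omega-\bar z_j),\qquad\sigma\in\{1,2\}^n.
\]
Let $X_\sigma\in\cE$ be the corresponding solution of the ARE.

\subsection{The weights}\label{weights}
In this subsection the $\lambda_j$ are distinct. On $(\C^2)^{\otimes2n}$, let $M^a$ denote a $2\times2$ matrix $M$ acting in factor $a$. The operator that exchanges factors $a$ and $b$ is
\[
\Pi_{ab}=\sum_{k,l=1}^2E_{kl}^aE_{lk}^b=\tfrac12\Big(I+\sum_{\alpha=1}^3\tau_\alpha^a\tau_\alpha^b\Big),
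\]
where the $E_{kl}$ are the matrix units and the $\tau_\alpha$ are the Pauli matrices. The operators
\[
\mathcal H_a=\sum_{b\ne a}\frac{\Pi_{ab}}{z_a-z_b},\qquad1\le a\le2n,
\]
commute with each other and with every $\sum_aM^a$ (\cite{gaudin}). A vector or a linear functional is called \emph{invariant} if it is annihilated by $\sum_aM^a$ whenever $\tr M=0$.

\begin{lemma}\label{gaudin}
Let $\psi$ be an invariant common eigenvector of the $\mathcal H_a$, and let $\Omega$ be an invariant functional. Put
\[
T=\bigotimes_{a=1}^{2n}\diag(\omega-z_a,\nu-z_a),\qquad F(\omega,\nu)=\Omega T\psi,\qquad U=(\omega-\nu)F.
\]
Then the polynomials $U(\cdot,\nu)$, $\nu\in\C$, span a space of dimension at most two.
\end{lemma}
\begin{pf}
Fix $a$ and let $\mathcal H_a\psi=h_a\psi$. Set $\omega=z_a$ and take $\nu\ne z_a$. Then $T=(\nu-z_a)T'E_{22}^a$, where $T'$ is the product of the factors with $b\ne a$. We have
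\[
E_{22}^a\Pi_{ab}=E_{22}^aE_{22}^b+E_{21}^aE_{12}^b,\qquad\frac{\nu-z_a}{z_a-z_b}\,T'E_{12}^b=[E_{12}^b,T'].
\]
Let $E'=\sum_{b\ne a}E_{12}^b$. Invariance gives $E'\psi=-E_{12}^a\psi$ and $\Omega E'=-\Omega E_{12}^a$. Hence $\Omega E_{21}^a[E',T']\psi=\Omega T'(E_{22}^a-E_{11}^a)\psi$, and
\[
h_aF=\Omega T\mathcal H_a\psi=\sum_{b\ne a}\frac{\Omega TE_{22}^b\psi}{z_a-z_b}+\frac F{\nu-z_a}-\Omega T'E_{11}^a\psi.
\]
On the other hand,
\[
\partial_\omega F=\Omega T'E_{11}^a\psi+\sum_{b\ne a}\frac{\Omega TE_{11}^b\psi}{z_a-z_b}.
\]
Adding the two equations, we obtain $\partial_\omega U(z_a,\nu)=c_aU(z_a,\nu)$, where the constant $c_a=\sum_{b\ne a}(z_a-z_b)^{-1}-h_a$ does not depend on $\nu$.

Since $\psi$ is invariant, it involves only basis tensors with $n$ indices equal to $1$. So $U(\cdot,\nu)$ belongs to
\[
\mathcal U=\{\phi:\ \deg\phi\le n+1,\ \phi'(z_a)=c_a\phi(z_a)\mbox{ for all }a\}.
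\]
The Wronskian of two elements of $\mathcal U$ has degree at most $2n$ and vanishes at all the $z_a$. It is therefore a constant multiple of $f$. If $\dim\mathcal U\ge3$, then some nonzero $\phi\in\mathcal U$ has $\phi(0)=\phi'(0)=0$. As $f(0)\ne0$, its Wronskian with every element of $\mathcal U$ vanishes identically. Then $\phi$ spans $\mathcal U$, a contradiction.\qed
\end{pf}

Identify the tensor product of factors $j$ and $n+j$ with the $2\times2$ matrices, by $x\otimes y\mapsto xy^T(E_{12}-E_{21})$. Then $(\C^2)^{\otimes2n}$ becomes the space of operators $\rho$ on $(\C^2)^{\otimes n}$. The matrix $M$ in factor $j$ acts as $\rho\mapsto M^j\rho$. In factor $n+j$ it acts as $\rho\mapsto\rho\,\tilde M^j$, where $\tilde M=(\tr M)I-M$. In particular, the trace is an invariant functional. Define
\begin{equation}\label{Phi}
\Phi(\rho)=\sum_{j,k=1}^n\sum_{\alpha=1}^3\frac{\tau_\alpha^j\,\rho\,\tau_\alpha^k}{\lambda_j+\bar\lambda_k}.
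\end{equation}

\begin{lemma}\label{perron}
The spectral radius of $\Phi$ is an eigenvalue, and its eigenspace is spanned by a matrix $\rho>0$ of trace one. This $\rho$ is an invariant common eigenvector of the $\mathcal H_a$.
\end{lemma}
\begin{pf}
The theorem of \cite{ehk} gives the first statement for every positive linear map on a full matrix algebra that is irreducible. Irreducibility means that $\Phi(P)\le cP$, for an orthogonal projection $P$ and some $c>0$, implies $P=0$ or $P=I$.

With $Y_\alpha(t)=\sum_je^{-\lambda_jt}\tau_\alpha^j$, we have $\Phi(\rho)=\sum_\alpha\int_0^\infty Y_\alpha(t)\rho Y_\alpha(t)^*dt$. So $\Phi$ is positive. If $\Phi(P)\le cP$, then every $Y_\alpha(t)$ preserves the range of $P$. The functions $e^{-\lambda_jt}$ are linearly independent, so every $\tau_\alpha^j$ preserves it as well. These operators generate the full matrix algebra. Hence $\Phi$ is irreducible.

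In $\sum_{j\le n}\mathcal H_j$, the terms with both indices at most $n$ cancel. Since $z_j-z_{n+k}=-i(\lambda_j+\bar\lambda_k)$, this sum equals $-\frac i2\Phi$ plus a scalar. Thus $\Phi$ commutes with all the $\mathcal H_a$ and all the $\sum_aM^a$, and these operators preserve the line through $\rho$. A one-dimensional representation of $\mathfrak{sl}_2$ is trivial, so $\rho$ is invariant.\qed
\end{pf}

\subsection{The analytic center}
\begin{theorem}\label{center}
Let $m=1$, and let $X_c$ be the analytic center of $\cS$. Then $X_c\in\conv\cE$, and $G(X)\le(n+1)G(X_c)$ for all $X\in\cS$. Consequently $\kappa\le n+1$. If the $\lambda_j$ are distinct, then
\[
X_c=\sum_{\sigma\in\{1,2\}^n}\rho_{\sigma\sigma}X_\sigma,
\]
with $\rho$ as in Lemma \ref{perron}. In that case every solution of the ARE has a positive weight, and the weights depend only on the eigenvalues.
\end{theorem}
\begin{pf}
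Suppose first that the $\lambda_j$ are distinct, and put $\bar X=\sum_\sigma\rho_{\sigma\sigma}X_\sigma$. Apply Lemma \ref{gaudin} with $\psi=\rho$ and $\Omega=\tr$. The operator $T$ multiplies $\rho$ on the left by $\bigotimes_j\diag(\omega-z_j,\nu-z_j)$ and on the right by $\bigotimes_j\diag(\nu-\bar z_j,\omega-\bar z_j)$. Therefore
\[
F(\omega,\nu)=\sum_\sigma\rho_{\sigma\sigma}\,q_\sigma(\omega)\bar q_\sigma(\nu)=\Gamma_{\bar X}(\omega,\nu).
\]
By invariance, $\rho$ commutes with $\sum_j\tau_1^j$, and hence with $\tau_1^{\otimes n}$. So $q_\sigma$ and $\bar q_\sigma$ have equal weights, and $F$ is real and symmetric.

The coefficient matrix of $U=(\omega-\nu)F$ is thus real, skew-symmetric and nonzero. By Lemma \ref{gaudin} it has rank two. Hence
\[
(\omega-\nu)F(\omega,\nu)=\phi(\omega)\chi(\nu)-\chi(\omega)\phi(\nu)
\]
with real polynomials $\phi,\chi$ of degree at most $n+1$. The coefficient of $\omega^n\nu^n$ in $F$ is one, so we may assume that $\deg\phi=n+1$.

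It follows that $F(t,t')=0$ for any two distinct roots $t,t'$ of $\phi$. For every $t\in\C$ we have $F(t,\bar t)=\sum_\sigma\rho_{\sigma\sigma}|q_\sigma(t)|^2>0$, because $p$ and $\bar p$ have no common root. So the roots of $\phi$ are real. They are simple, because $\phi'\chi-\chi'\phi=f$ has no real zero. Denote them by $t_0,\dots,t_n$.

Let $Z$ be the invertible matrix with columns $v(t_k)/\sqrt{f(t_k)}$. Then $Z^*G(X)Z$ has unit diagonal for every $X$, and we have just shown that $Z^*G(\bar X)Z=I$. A positive semidefinite matrix of order $n+1$ with unit diagonal has determinant at most one and norm at most $n+1$. Therefore
\begin{equation}\label{both}
\det G(X)\le\det G(\bar X),\qquad G(X)\le(n+1)G(\bar X)\qquad(X\in\cS).
\end{equation}

Now allow repeated eigenvalues. Approximate $p$ by monic polynomials $p_r$ with distinct roots in the lower half plane. Along a subsequence the weights converge, and their limits define a point $\bar X\in\conv\cE$. If $G(X)>0$, then for large $r$ the kernel $\Gamma_X+p_r(\omega)\bar p_r(\nu)-p(\omega)\bar p(\nu)$ is positive definite, and it has diagonal $p_r\bar p_r$. Apply (\ref{both}), written in terms of kernels, and let $r\to\infty$. This proves (\ref{both}) for such $X$. These $X$ are dense in $\cS$, because $G(\bar P)>0$. So (\ref{both}) holds on all of $\cS$.

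Since $\log\det G$ is strictly concave, $\bar X=X_c$. Lemma \ref{dom} gives $\kappa\le n+1$.\qed
\end{pf}

\begin{example}
Let $A=\diag(1,2)$, $B=(1,1)^T$ and $Q=0$, in the original coordinates. This is the leading block of Example 1 in \cite{dp19}. Put $D=\sum_\alpha\tau_\alpha\otimes\tau_\alpha$. Then (\ref{Phi}) gives $\Phi(I)=\frac94I+\frac23D$ and $\Phi(D)=2I+\frac7{12}D$. Hence $4\rho=I+\frac{\sqrt{73}-5}{12}D$, and the center is the following average of the four solutions of the ARE:
\begin{align*}
X_c={}&\frac{7+\sqrt{73}}{48}\left(\begin{bmatrix}0&0\\0&0\end{bmatrix}+\begin{bmatrix}18&-24\\-24&36\end{bmatrix}\right)\\
&+\frac{17-\sqrt{73}}{48}\left(\begin{bmatrix}2&0\\0&0\end{bmatrix}+\begin{bmatrix}0&0\\0&4\end{bmatrix}\right).
\end{align*}
\end{example}

\begin{example}\label{twoinputs}
The inclusion $X_c\in\conv\cE$ can fail for $m=2$. Let $\epsilon=1/\sqrt2$ and
\[
A=\begin{bmatrix}1/2&0&0\\\epsilon&1/2&0\\0&\epsilon&1/2\end{bmatrix},\qquad B=\begin{bmatrix}1&0\\\epsilon&\epsilon\\0&1\end{bmatrix}.
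\]
Then (\ref{norm}) holds and $\cE=\{P_0,P_1,P_2,P_3\}$. Suppose $X_c\in\conv\cE$. Since $D=-\Ric(X_c)$ is positive definite, $X_c=\diag(x_1,x_2,x_3)$ with $1>x_1\ge x_2\ge x_3>0$.

Put $A_c=A-BB^*X_c$. Stationarity of $\log\det(-\Ric)$ at $X_c$ means that $DA_c+A_c^*D=0$ (compare \cite{bankmann}). The $(1,2)$ and $(2,3)$ entries of this matrix are
\[
2\epsilon x_2(1-x_1)(1-x_1-x_2)\qquad\mbox{and}\qquad2\epsilon x_3(1-x_2)(1-x_2-x_3).
\]
They vanish only if $x_1=x_2=x_3=1/2$. But then the $(1,1)$ entry is $\epsilon^2/4\ne0$.
\end{example}

\section{Sharpness of the bounds}\label{sharp}
Both lower bounds use single input systems and the following lemma.

\begin{lemma}\label{low}
Let $m=1$, and fix any ordering of the eigenvalues. Suppose that $g=\sum_{k=0}^nc_k\Theta_k$ satisfies $\|g\|_\infty\le1$. Then there is an affine function $\ell$, nonnegative on $\cS$, such that $\ell(P_k)=1$ for all $k$ and $\max_\cS\ell\ge(\sum_k|c_k|)^2$.
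\end{lemma}
\begin{pf}
The function $r(\omega)=p(\omega)g(i\omega)$ is a polynomial of degree at most $n$, and $f-r\bar r\ge0$ on the real line. So $f-r\bar r=r_1\bar r_1$ for a polynomial $r_1$ of degree at most $n$. By Section \ref{kernels}, $r(\omega)\bar r(\nu)+r_1(\omega)\bar r_1(\nu)=\Gamma_X$ for some $X\in\cS$. This $X$ satisfies $v^*G(X)v\ge|g[v]|^2=|\sum_kc_ku_k|^2$ for all $v$.

As $m=1$, the numbers $u_0,\dots,u_n$ can be prescribed freely. Choose $v$ with $|u_k|=1$ and $c_ku_k=|c_k|$, and let $\ell=v^*G(\cdot)v$.\qed
\end{pf}

\begin{theorem}\label{jordan}
Let $m=1$ and $\lambda_1=\dots=\lambda_n=1$. Then $\kappa\ge(1-o(1))n$ as $n\to\infty$. For real data, the constant in (\ref{kappa}) is at least $(n+1)/4$ even when only real symmetric solutions are considered.
\end{theorem}
\begin{pf}
Here $A$ has a single Jordan block, so $\cE=\{P_0,\dots,P_n\}$. Moreover, $\Theta_k=w^k$, where $w=(s+1)/(s-1)$ has modulus one on the imaginary axis. By \cite{kahane}, there are polynomials of degree $n$ with unimodular coefficients whose maximum modulus on the unit circle is $(1+o(1))\sqrt{n+1}$. After normalization, Lemma \ref{low} gives the first claim.

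Let $N$ be the largest power of two with $N\le n+1$. The Rudin--Shapiro polynomial has $N$ coefficients $\pm1$ and modulus at most $\sqrt{2N}$ on the circle (\cite{rudin}). Lemma \ref{low} gives the ratio $N/2\ge(n+1)/4$. The vector $v$ can now be taken real, so $\ell$ has the same value at $X$ and at its real part.\qed
\end{pf}

\begin{theorem}\label{chainlow}
For every $n$ and $\epsilon>0$, there is a complex single input system of order $n$ with the following property. For every nonempty chain $\mathcal C\subset\cE$, some affine function $\ell$ is nonnegative on $\cS$, equals one on $\mathcal C$, and satisfies $\max_\cS\ell\ge n^2-\epsilon$.
\end{theorem}
\begin{pf}
Take the eigenvalues $1+iMj$, $j=1,\dots,n$, with $M$ large. By Lemma \ref{proj}, $\mathcal C\subset\{P_0,\dots,P_n\}$ for some ordering of the eigenvalues. In this ordering, let
\[
g=\tfrac12\sum_{k=1}^n(-1)^k(\Theta_k-\Theta_{k-1})=\sum_{k=0}^nc_k\Theta_k.
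\]
Then $\sum_k|c_k|=n$. By (\ref{casc}), $|g(i\omega)|\le\sum_k|i\omega-\lambda_k|^{-1}\le1+2n/M$. Apply Lemma \ref{low} to $g/(1+2n/M)$.\qed
\end{pf}

For these systems, Theorem \ref{center} gives $\kappa\le n+1$. So the full set $\cE$ is better than every chain in it by a factor of order $n$.

\section{Conclusion}
For controllable systems with a solvable ARE, we showed that the solutions of the ARE gain a fraction $1/\kappa$ of the range of every linear objective on the solution set of the ARI, with $\kappa$ bounded in terms of the order alone. A single chain of Schur complements achieves order $n^2$, and this is the best possible order for chains (Theorems \ref{chain} and \ref{chainlow}). For one input, the analytic center is an average of solutions of the ARE, and the worst value of $\kappa$ is $(1+o(1))n$ (Theorems \ref{center} and \ref{jordan}).

For several inputs the order is not completely determined. When the eigenvalues are real or $\theta$ is bounded, the worst value of $\kappa$ lies between orders $n$ and $n\log n$ (Theorems \ref{damped} and \ref{jordan}). Without a bound on $\theta$, it lies between orders $n$ and $n^2$. We do not know whether a linear bound always holds. Example \ref{twoinputs} shows that a proof of such a bound cannot rely on the analytic center lying in $\conv\cE$.

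\end{document}
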